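# Sum-of-squares lower bounds for Steiner triple covering and the cap set problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Steiner triple covering instances are classical benchmarks for the set covering problem. By the cap set theorem, a cover of a large instance obtained by repeated tripling omits at most $n^{0.923}$ of its $n$ columns. In this paper, we ask how much of this fact semidefinite relaxations can prove, and obtain the following three results. (1) For the penalized objective function with penalty weights between 1 and a polynomial in $n$, the sum-of-squares degree needed to prove that at most $n^{1-\varepsilon}$ columns are omitted lies between $n^{\varepsilon/11}$ and $n^{13\varepsilon}$, for fixed $0<\varepsilon\le 0.07$. The hierarchy is thus only polynomially better in degree than enumeration in subspaces. (2) If the constraints are imposed exactly, degree $\Omega(\log n/\log\log n)$ is needed, and no fixed degree proves even that caps in $\mathbb F_3^k$ have vanishing density. Fixed degree also fails for arithmetic progressions and corners. (3) Branching on variables needs $2^{n^{0.07}}$ nodes, even with symmetry reduction and with bounds proved by polynomially bounded sums of squares of degree $n^{1/2000}$.

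*Keywords:* Set covering problem; Steiner triple system; Cap set; Penalty weights; Semidefinite relaxation

## 1. Introduction

### 1.1. Problem definition and historical background

A Steiner triple system (STS) consists of $n$ points and triples $E_1,\dots,E_m$ such that each pair of points lies in exactly one triple. Its covering problem is

$$\text{minimize }\sum_j x_j\quad\text{subject to }\sum_{j\in E_i}x_j\ge1\ \ (i=1,\dots,m),\qquad x\in\{0,1\}^n .$$

Put $z_j=1-x_j$ and $z^S=\prod_{j\in S}z_j$. A set of points is *independent* if it contains no triple. Since $x$ is feasible exactly when $\{j\mid z_j=1\}$ is independent, the optimal value is $n-\alpha$, where $\alpha$ is the maximum size of an independent set. For penalty weights $p_i\ge1$, this is also the unconstrained minimum of

$$pcost(x)=\sum_jx_j+\sum_ip_iz^{E_i}.$$

Fulkerson et al. [5] proposed instances generated by a tripling rule. Tripling a system with $b$ points $k$ times gives $n=b3^k$ points, which split into $b$ subsystems isomorphic to $G=\mathbb F_3^k$. The triples of $G$ are the sets of three distinct points with sum zero, and its independent sets are called *caps*. We consider these instances with $b$ fixed, and identify one of the subsystems with $G$. The benchmarks $A_{243}$ and $A_{729}$ have $b=1$, while $A_{135}$ and $A_{405}$ have $b=15$.

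Avis [1] proved lower bounds for branch-and-bound algorithms based on linear programming. Yagiura et al. [16] found very good covers by local search on $pcost$, but observed that symmetry makes their Lagrangian relaxation uninformative on these instances. Ostrowski et al. [13] solved $A_{135}$ and $A_{243}$ by enumeration that exploits the symmetry. On the combinatorial side, Meshulam [11] proved that caps have size $O(3^k/k)$. Ellenberg and Gijswijt [4], following Croot et al. [3], improved this to $O(2.756^k)$. Hence

$$\alpha\le n^{0.923}\quad\text{for large }n. \tag{1}$$

Their proof uses ranks over $\mathbb F_3$. It is natural to ask whether a stronger relaxation over the reals can recover a bound of this kind. The standard candidate is the sum-of-squares (SOS), or Lasserre, hierarchy [9].

The well-known lower bounds of Grigoriev [6] and Kothari et al. [7] concern sparse expanding systems, whereas here every pair of variables shares a constraint. Related work includes that of Blekherman et al. [2] on graph density inequalities without SOS proofs, and that of Kunisky and Yu [8] on the SOS complexity of linear-algebraic principles. To our knowledge, it had not been excluded that a fixed level of the hierarchy proves an exponential bound for caps.

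### 1.2. General ideas for the proofs

We construct false moments that describe a cap of constant density. The requirement that a point of the cap lies on no secant is expressed by one small positive semidefinite (PSD) matrix for each point. The entrywise product of these matrices is not a moment matrix, because it contains an unwanted factor. We cancel that factor against the true moments of a random set built from characters. The use of entrywise products and exponentials goes back to Schur and to Schoenberg [14].

This gives a nearly logarithmic degree bound. To reach polynomial degree, we thin the false cap and show that a sum of squares of moderate size is then governed by its terms of low order. This step uses a Markov-type inequality. Such inequalities have been applied to SOS degree before, for example in [10].

### 1.3. Outline of the results

Let $W$ be a nonempty set of points. A *certificate* of the bound $\beta$ on $W$ is a function $f=\sum_\ell q_\ell^2$ on $\{0,1\}^W$, where the $q_\ell$ are real multilinear polynomials, such that

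$$f(\mathbf 1_A)=\beta-|A|\quad\text{for all independent }A\subseteq W. \tag{2}$$

It has *degree* $D\ge1$ if all $q_\ell$ have degree at most $D$. Its *height* is the maximum of $f$ on $\{0,1\}^W$. Setting variables to zero restricts a certificate to a subset of $W$ without increasing its degree or height.

These are the dual solutions at level $D$ of the hierarchy with constraints $z^{E_i}=0$. Using the linear covering inequalities instead gains at most two levels, because on independent sets their slacks are squares of quadratic polynomials. An SOS representation of $pcost-(n-\beta)$ on the cube is also a certificate, of height at most $\beta+\sum_ip_i$.

**Theorem 1.** *Every certificate of degree $D$ on $W\subseteq G$ satisfies $\beta\ge(2D+2)^{-6D}|W|$.*

Thus no fixed degree proves $\alpha=o(n)$, and a bound $n^{1-\varepsilon}$ needs degree $\Omega(\log n/\log\log n)$ for fixed $\varepsilon>0$. The required degree is exponentially larger unless the height is enormous.

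**Theorem 2.** *There is an absolute constant $L_0$ such that the following holds for $L\ge L_0$. Every certificate on $W\subseteq G$ of degree at most $e^{L/10}$ and height at most $\exp(L^2/(100\ln L))$ satisfies $\beta\ge e^{-L}|W|$.*

For $L$ proportional to $\ln n$, this allows height $n^{\Omega(\log n/\log\log n)}$. It determines the power of the penalized formulation up to a constant in the exponent.

**Theorem 3.** *Fix $C>0$ and $0<\varepsilon\le0.07$, and let $1\le p_i\le n^C$. For large $n$, the least $D$ for which $pcost-(n-n^{1-\varepsilon})$ is, on $\{0,1\}^n$, a sum of squares of polynomials of degree at most $D$ satisfies*

$$n^{\varepsilon/11}\le D\le n^{13\varepsilon}.$$

Section 2 collects standard tools. Theorem 1 is proved in Section 3, and Theorems 2 and 3 in Section 4. Section 5 gives the lower bound for branching on variables. Section 6 extends Theorem 1, with a weaker constant, to other linear patterns. The lemmas are proved in the appendices.

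## 2. Moment vectors and polynomial coefficients

### 2.1. Moment vectors

A *moment vector of level $d$* is a family of reals $y_S$ such that $y_\emptyset=1$, $y_S=0$ whenever $S$ is not independent, and the matrix $(y_{S\cup T})_{|S|,|T|\le d}$ is PSD.

For a certificate $f$, let $q_S$ be the vector of the coefficients of $z^S$ in the polynomials $q_\ell$. The coefficient of $z^U$ in the multilinear form of $f$ is

$$f_U=\sum_{S\cup T=U}\langle q_S,q_T\rangle .$$

This coefficient is determined by the values of $f$ on the subsets of $U$. For independent $U\subseteq W$, (2) therefore shows that $f_U$ is $\beta$, $-1$ or $0$ according as $|U|$ is $0$, $1$ or larger. Hence, for every moment vector $y$, every real $\lambda$ and every integer $r\ge1$,

$$\sum_{|S\cup T|\le r}\langle q_S,q_T\rangle\lambda^{|S\cup T|}y_{S\cup T}=\beta-\lambda\sum_{u\in W}y_{\{u\}}. \tag{3}$$

If the level is at least the degree, taking $\lambda=1$ and $r=2D$ gives

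$$\beta\ge\sum_{u\in W}y_{\{u\}}. \tag{4}$$

### 2.2. Two standard tools

By the Schur product theorem, entrywise products of PSD matrices are PSD. So are entrywise exponentials, by their power series. We also use that $(\kappa(r_S,r_T))_{S,T}$ is PSD whenever $\kappa$ is PSD and $S\mapsto r_S$ is any map into its index set.

**Lemma 1.** *Let $P$ be a real polynomial in $j$ variables, of degree at most $d$ in each. The coefficient of any monomial of total degree $h$ has absolute value at most $(d+1)^{2h+j}\|P\|_{L^2([0,1]^j)}$.*

**Proof.** See Appendix A. □

## 3. Construction of a dense moment vector

### 3.1. A random set that dominates coset counts

**Lemma 2.** *Let $G$ be any finite abelian group, let $K$ be a subgroup of $G^j$, and let $d\ge1$. There is a random set $R\subseteq G$, with $\Pr[u\in R]=(3/4)^j$ for all $u$, such that the matrix*

$$\bigl(16(d+1)^6\bigr)^j\,\Pr[S\cup T\subseteq R]-\sum_{U\in G^j/K}|U\cap S^j|\,|U\cap T^j|\qquad(|S|,|T|\le d)$$

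*is PSD.*

**Proof.** See Appendix B. □

We record the construction for later use. Choose $(\chi_1,\dots,\chi_j)$ uniformly among the characters of $G^j$ that are trivial on $K$. Independently choose each $\zeta_i$ uniformly on the complex unit circle and each $\gamma_i$ uniformly in $[0,1]$. Given these choices, put each $u$ into $R$ independently with probability

$$w(u)=\prod_{i=1}^j\bigl(1-\gamma_i\eta_i(u)\bigr),\qquad \eta_i(u)=\frac{1+\operatorname{Re}(\zeta_i\chi_i(u))}2. \tag{5}$$

We apply the lemma with $G=\mathbb F_3^k$, $j=2$ and $K=\{(v,-v)\mid v\in G\}$, so that $\chi_1=\chi_2$ is a uniform character. Define

$$r_S(u)=|\{(v,v')\in S^2\mid u+v+v'=0\}|,\qquad \sigma=\frac1{256(d+1)^{12}}.$$

Then the matrix

$$B(S,T)=\Pr[S\cup T\subseteq R]-\sigma\sum_{u\in G}r_S(u)r_T(u)\qquad(|S|,|T|\le d)$$

is PSD.

### 3.2. Excluding the secants through one point

Let $S$ be a cap with $|S|\le d$. If $u\in S$, then $r_S(u)=1$, as only $(u,u)$ is counted. If $u\notin S$, then $r_S(u)$ is twice the number of pairs of $S$ that form a triple with $u$. These pairs are disjoint, so $r_S(u)\le d$.

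Put $\rho=2(2d+2)^{-6d}$. On the index set $\{1\}\cup\{0,2,\dots,2\lfloor d/2\rfloor\}$, define

$$\kappa(r,r')=\begin{cases}e^\sigma/\rho&(\text{if }r=r'=1),\\ 0&(\text{if one of }r,r'\text{ is }1\text{ and the other is at least }2),\\ e^{\sigma rr'}&(\text{otherwise}).\end{cases}$$

**Lemma 3.** *The matrix $\kappa$ is PSD.*

**Proof.** See Appendix C. □

### 3.3. Proof of Theorem 1

Define

$$y_S=\begin{cases}\rho^{|S|}\exp\bigl(\Pr[S\subseteq R]-1\bigr)&(\text{if }S\text{ is a cap}),\\0&(\text{otherwise}).\end{cases} \tag{6}$$

Let $S$ and $T$ be caps of size at most $d$. A triple in $S\cup T$ has two points in one of these sets and its third point in the other. Thus $S\cup T$ fails to be a cap exactly when $\kappa(r_S(u),r_T(u))=0$ for some $u$. Consequently

$$\prod_{u\in G}\kappa(r_S(u),r_T(u))=\mathbf 1[S\cup T\text{ is a cap}]\;\rho^{-|S\cap T|}\exp\Bigl(\sigma\sum_ur_S(u)r_T(u)\Bigr),$$

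and hence

$$y_{S\cup T}=e^{-1}\rho^{|S|}\rho^{|T|}\cdot e^{B(S,T)}\cdot\prod_{u\in G}\kappa(r_S(u),r_T(u)).$$

The right-hand side is an entrywise product of PSD matrices. The rows of $(y_{S\cup T})$ indexed by non-caps vanish, and $y_\emptyset=1$. Therefore $y$ is a moment vector of level $d$. Moreover,

$$y_{\{u\}}=\rho e^{-7/16}\ge(2d+2)^{-6d}. \tag{7}$$

Taking $d=D$ in (4) proves the theorem. □

## 4. Penalty weights and certificates of bounded height

### 4.1. Bounding the terms of high order

For $w\in[0,1]^G$, write $w^U=\prod_{u\in U}w(u)$. The next lemma says that $y$ cannot greatly magnify a bounded polynomial of low degree. The factor does not depend on $k$.

**Lemma 4.** *Let $y$ be given by (6), and let $g(w)=\sum_{|U|=h}g_Uw^U$ with $h\ge1$. Then*

$$\Bigl|\sum_Ug_Uy_U\Bigr|\le3^{6h^2}\max_{w\in[0,1]^G}|g(w)|.$$

**Proof.** See Appendix D. □

**Lemma 5.** *Suppose that a certificate on $W\subseteq G$ has degree $D$ and height at most $M$. For any $d$ and $h$, the polynomial*

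$$g_h(w)=\sum_{\substack{|S|,|T|\le d\\|S\cup T|=h}}\langle q_S,q_T\rangle w^{S\cup T}$$

*satisfies $|g_h(w)|\le M(2D+1)^3\bigl(18(2D+1)^2\bigr)^h$ on $[0,1]^G$.*

**Proof.** See Appendix E. □

### 4.2. Proof of Theorem 2

Let $D\le e^{L/10}$ and $M=\exp(L^2/(100\ln L))$. Set

$$d=\Bigl\lfloor\frac L{24\ln L}\Bigr\rfloor,\qquad\lambda=e^{-L/2},$$

and let $y$ be the moment vector (6) of level $d$. For large $L$ we have $d\ge1$ and $2d+2\le L$. By (7), $y_{\{u\}}\ge e^{-L/4}$.

The matrix $(\lambda^{|S\cup T|})$ is PSD, since it is the moment matrix of independent Bernoulli variables. By the Schur product theorem,

$$0\le\sum_{|S|,|T|\le d}\langle q_S,q_T\rangle\lambda^{|S\cup T|}y_{S\cup T}.$$

All pairs with $|S\cup T|\le d$ occur in this sum, and their contribution is given by (3). The other pairs have $|S\cup T|=h$ with $d<h\le2d$. We bound their contribution by Lemmas 4 and 5, using $3^{6h^2}\le3^{12dh}$. This yields

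$$\beta\ge e^{-3L/4}|W|-M(2D+1)^3\sum_{h=d+1}^{2d}\theta^h,\qquad\theta=18(2D+1)^2\,3^{12d}\lambda .$$

For large $L$, we have $\theta\le e^{-3L/10+o(L)}\le e^{-L/4}$. The subtracted term is then at most

$$2M(2D+1)^3e^{-L(d+1)/4}\le\exp\Bigl(\frac{L^2}{100\ln L}+L-\frac{L^2}{96\ln L}\Bigr)\le e^{-L}.$$

Since $|W|\ge1$, we obtain $\beta\ge e^{-L}|W|$. □

### 4.3. Proof of Theorem 3

For the lower bound, take $L=(10/11)\varepsilon\ln n$, so that $e^{L/10}=n^{\varepsilon/11}$. An SOS representation restricts to a certificate of $\beta=n^{1-\varepsilon}$ on $G$. Its height is at most $n+n^{C+2}$, which is below $\exp(L^2/(100\ln L))$ for large $n$. If $D\le n^{\varepsilon/11}$, then Theorem 2 gives $n^{1-\varepsilon}\ge n^{1-10\varepsilon/11}/b$. This is false for large $n$.

For the upper bound, choose $j$ with $3^j\le n^{13\varepsilon}<3^{j+1}$. For large $n$ we have $j\le k$, so the points can be partitioned into copies $V$ of $\mathbb F_3^j$. Let $\alpha_j$ be the maximum size of a cap in $\mathbb F_3^j$. Deleting one point from each triple contained in a set leaves a cap. Hence

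$$\alpha_j-\sum_{u\in V}z_u+\sum_{E_i\subseteq V}p_iz^{E_i}\ge0\quad\text{on }\{0,1\}^V .$$

The square root of this function is a multilinear polynomial of degree at most $3^j$. Each remaining penalty term equals $(\sqrt{p_i}\,z^{E_i})^2$. Adding these squares represents $pcost-(n-\beta')$, where, by [4],

$$\beta'=n\alpha_j3^{-j}=O(n\,3^{-0.077j})=O(n^{1-1.001\varepsilon}).$$

For large $n$, the constant $n^{1-\varepsilon}-\beta'$ is nonnegative and can be added as one more square. □

## 5. Branch and bound with variable fixing

A *node* $(N_0,N_1)$ fixes $x_j=0$ on $N_0$ and $x_j=1$ on $N_1$. Its *solutions* are the independent sets $A$ with $N_0\subseteq A$ and $A\cap N_1=\emptyset$.

Fix $C>0$. We call a node *closed* if it has no solution, or if some sum of squares in its free variables equals $\beta-|A|$ on all its solutions, with $\beta<\alpha+1$. This sum of squares must have either

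1. degree at most $\ln n/(1200\ln\ln n)$, or
2. degree at most $n^{1/2000}$ and height at most $n^C$.

A family of closed nodes is *complete* if every independent set is mapped, by some automorphism of the STS, to a solution of one of the nodes. This includes the leaves of a variable-branching tree that prunes by these bounds and by isomorphism, even if an optimal cover is known from the start.

**Theorem 4.** *For large $n$, every complete family has at least $2^{n^{0.07}}$ nodes.*

**Proof.** Put $N=|G|$ and $t=\lfloor n^{0.071}\rfloor$. We first show that a node is not closed if $N_0$ is a cap in $G$, $|N_0|\le t$ and $|N_1\cap G|\le N/2$.

Remove from $G$ the points of $N_0\cup N_1$ and all points that form a triple with two points of $N_0$. At least $N/2-t^2\ge N/4$ points remain. Join two of them if they form a triple with a point of $N_0$. This graph has maximum degree at most $t$, so it has a set $W$ of at least $N/(8t)$ pairwise nonadjacent vertices. For every cap $A\subseteq W$, the set $N_0\cup A$ is a solution.

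A sum of squares that closes the node would thus restrict to a certificate of $\beta-|N_0|$ on $W$. Apply Theorem 1 in case 1, and Theorem 2 with $L=(\ln n)/200$ in case 2. In both cases,

$$\beta\ge n^{-0.005}|W|\ge n^{0.924}/(8b)>\alpha+1$$

by (1), which is a contradiction.

Next, construct a random cap $A\subseteq G$ in $h=\lfloor\sqrt N/2\rfloor$ steps. At each step, add a uniformly chosen new point that keeps the set a cap. At least $N-h^2\ge3N/4$ points are always available.

Consider a closed node that can have $A$ as a solution. By the first part, $|N_0|>t$ or $|N_1\cap G|>N/2$. In these two cases, respectively,

$$\Pr[N_0\subseteq A]\le\Bigl(\frac{4h}{3N}\Bigr)^{|N_0|}\le2^{-t},\qquad \Pr[A\cap N_1=\emptyset]\le(2/3)^h\le2^{-t}.$$

Automorphic images of closed nodes are closed. Hence the nodes of a complete family have at least $2^t$ images in total.

Finally, a proper subsystem of an STS with $v$ points has at most $(v-1)/2$ points. The whole system is therefore generated by at most $\log_2(n+1)$ points, and has at most $n^{\log_2(n+1)}$ automorphisms. Dividing $2^t$ by this number proves the theorem. □

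## 6. Other linear patterns

In this section, $G$ is any finite abelian group and $H$ is a subgroup of $G^s$, with $s\ge3$. We call $S\subseteq G$ independent if every tuple in $H\cap S^s$ is constant. Certificates and moment vectors are defined as before, and (4) remains valid.

**Theorem 5.** *Suppose that no tuple of $H$ takes exactly two distinct values. Then every certificate of degree $D$ on $G$ satisfies $\beta\ge\exp(-(2D+2)^{6s})\,|G|$.*

The assumption holds for $s$-term progressions in $\mathbb F_p^k$ with $p\ge s$ prime, including $k=1$. It also holds for corners $((u,v),(u+h,v),(u,v+h))$ in the square of a finite abelian group. Thus no fixed degree proves Szemerédi's theorem or the corners theorem in these groups.

**Proof.** For each nonempty proper subset $I$ of $\{1,\dots,s\}$, let $K_I=\{u\in G^I\mid(u,0)\in H\}$. The cosets of $K_I\times K_{I^c}$ partition $H$ into *blocks* $U\times V$. For fixed $I$, distinct blocks have distinct $U$ and distinct $V$. A block contains at most one constant tuple, since two of them could be combined into a tuple with exactly two values.

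For each $I$, each of its blocks and each set $S$, define the *state* $(a,a',c)$ by

$$a=|U\cap S^I|,\qquad a'=|V\cap S^{I^c}|,$$

with $c\in\{0,1\}$ the number of constant tuples of the block that lie in $S^s$. If $S$ is independent, then $aa'=c$. Let $v_S$ be the concatenation of all these states.

Apply Lemma 2 three times for each $I$: to $K_I$, to $K_{I^c}$, and to the trivial subgroup of $G$. These applications dominate the coordinates $a$, $a'$ and $c$, respectively. Let $\Phi(S)$ be the sum of $\Pr[S\subseteq R]$ over the resulting random sets, of which there are fewer than $3\cdot2^s$. With $\Gamma=(16(D+1)^6)^{s-1}$, the matrix

$$B'(S,T)=\Gamma\,\Phi(S\cup T)-\langle v_S,v_T\rangle\qquad(|S|,|T|\le D)$$

is PSD.

For states $\tau_i=(a_i,a_i',c_i)$ satisfying $a_ia_i'=c_i$, put

$$\kappa'(\tau_1,\tau_2)=e^{-3\|\tau_1-\tau_2\|^2}\,\mathbf 1[a_1a_2'=c_1c_2=a_2a_1'].$$

The diagonal entries are 1. Each off-diagonal row sum is at most $(\sum_{i\in\mathbb Z}e^{-3i^2})^3-1<1$. Hence $\kappa'$ is PSD.

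Let $S$ and $T$ be independent, with states $\tau_1$ and $\tau_2$ at a block. That block has exactly $a_1a_2'-c_1c_2$ nonconstant tuples whose $I$-entries lie in $S$ and whose other entries lie in $T$. Every nonconstant tuple of $H\cap(S\cup T)^s$ arises in this way: take $I$ to be the positions of its entries in $S$. The product of $\kappa'$ over all $I$ and all blocks is therefore

$$\Pi(S,T)=e^{-3\|v_S-v_T\|^2}\,\mathbf 1[S\cup T\text{ is independent}].$$

Define $y_S=\exp(6\Gamma(\Phi(S)-\Phi(\emptyset)))$ for independent $S$, and $y_S=0$ otherwise. For independent $S$ and $T$ of size at most $D$,

$$y_{S\cup T}=e^{-6\Gamma\Phi(\emptyset)}\,e^{3\|v_S\|^2}e^{3\|v_T\|^2}\cdot e^{6B'(S,T)}\cdot\Pi(S,T).$$

Thus $y$ is a moment vector of level $D$. Finally,

$$y_{\{u\}}\ge\exp(-18\cdot2^s\Gamma)\ge\exp(-(2D+2)^{6s}),$$

and (4) completes the proof. □

## 7. Conclusion

In this paper, we showed that the weakness of relaxations on the Steiner triple instances persists in the SOS hierarchy. With penalty weights between 1 and a polynomial in $n$, the degree needed to prove $\alpha\le n^{1-\varepsilon}$ is $n^{\Theta(\varepsilon)}$ for $0<\varepsilon\le0.07$. With exact constraints, no fixed degree proves $\alpha=o(n)$. These results concern the number of omitted columns, and hence proofs of optimality, rather than the ratio between a cover and its lower bound.

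For certificates of unrestricted height, our degree bound is only $\Omega(\log n/\log\log n)$. SOS proofs can require very large coefficients in general [12], and we have not determined whether the height assumption can be removed from Theorem 2 when $L$ is proportional to $\ln n$.

## Appendix A. Proof of Lemma 1

The shifted Legendre polynomials $P_i$ are orthogonal on $[0,1]$, with $\int_0^1P_i^2=1/(2i+1)$. For $h\le i\le d$, the coefficient of $\gamma^h$ in $P_i$ has absolute value

$$\binom ih\binom{i+h}h=\frac1{h!^2}\prod_{a=0}^{h-1}(i-a)(i+1+a)\le(d+1)^{2h}.$$

Expand a univariate $P$ in this basis. By the Cauchy–Schwarz inequality, the square of its coefficient of $\gamma^h$ is at most

$$\|P\|_2^2\,(d+1)^{4h}\sum_{i=0}^d(2i+1)=(d+1)^{4h+2}\|P\|_2^2 .$$

Applying this to one variable at a time proves the lemma. □

## Appendix B. Proof of Lemma 2

Use the random set defined by (5). Averaging over the $\zeta_i$ and $\gamma_i$ gives $\Pr[u\in R]=(3/4)^j$.

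For reals $c_S$ with $|S|\le d$, put

$$X=\sum_Sc_S\mathbf 1[S\subseteq R],\qquad a(U)=\sum_Sc_S|U\cap S^j|.$$

We must show that $\sum_Ua(U)^2\le(16(d+1)^6)^j\,\mathbb EX^2$.

The conditional expectation $P=\mathbb E[X\mid\chi,\zeta,\gamma]=\sum_Sc_S\prod_{u\in S}w(u)$ has degree at most $d$ in each $\gamma_i$. Its coefficient of $\gamma_1\cdots\gamma_j$ is

$$Y=(-1)^j\sum_Sc_S\prod_{i=1}^j\sum_{u\in S}\eta_i(u).$$

By Jensen's inequality and Lemma 1,

$$\mathbb EX^2\ge\mathbb EP^2\ge(d+1)^{-6j}\,\mathbb EY^2 .$$

Now regard $Y$ as a trigonometric polynomial in the $\zeta_i$. Its coefficient of $\zeta_1\cdots\zeta_j$ is

$$(-1/4)^j\sum_Sc_S\sum_{u\in S^j}\prod_i\chi_i(u_i)=(-1/4)^j\sum_Ua(U)\chi(U),$$

where $\chi=(\chi_1,\dots,\chi_j)$ is viewed as a uniform character of $G^j/K$. Bessel's inequality in $\zeta$ and Parseval's identity in $\chi$ give $\mathbb EY^2\ge16^{-j}\sum_Ua(U)^2$. □

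## Appendix C. Proof of Lemma 3

Put $Q=e^{4\sigma}$ and $r=\lfloor d/2\rfloor$. The submatrix on the even indices is $V=(Q^{ii'})_{0\le i,i'\le r}$. It is PSD as an entrywise exponential, and nonsingular as a Vandermonde matrix. On these indices, the row of $\kappa$ with index 1 is $e_0=(1,0,\dots,0)$. By the Schur complement criterion, it suffices to show that $(V^{-1})_{00}\le1/\rho$.

The solution of $Vv=e_0$ is the coefficient vector of the polynomial $\prod_{i=1}^r(X-Q^i)/(1-Q^i)$. Its constant coefficient is

$$(V^{-1})_{00}=\prod_{i=1}^r\Bigl(1+\frac1{Q^i-1}\Bigr)\le\Bigl(1+\frac1{4\sigma}\Bigr)^r\le\bigl(65(d+1)^{12}\bigr)^{d/2}.$$

This is at most $\frac12\bigl(4096(d+1)^{12}\bigr)^{d/2}=1/\rho$. □

## Appendix D. Proof of Lemma 4

Let $M$ be the maximum of $|g|$ on $[0,1]^G$. For $u\in G^h$, put $g_u=g_{\{u_1,\dots,u_h\}}$ if the entries are distinct, and $g_u=0$ otherwise. By polarization,

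$$F(w_1,\dots,w_h):=\sum_ug_u\prod_iw_i(u_i)=\sum_{J\subseteq\{1,\dots,h\}}(-1)^{h-|J|}\,g\Bigl(\sum_{i\in J}w_i\Bigr).$$

As $g$ is homogeneous, $|F|\le(2h)^hM$ when all $w_i$ lie in $[0,1]^G$. A character of $\mathbb F_3^k$ is a combination of at most three indicator functions with coefficients of modulus one. Hence $|F|\le(6h)^hM$ when all $w_i$ are characters.

Let $\operatorname{Rel}(u)=\{c\in\mathbb F_3^h\mid\sum_ic_iu_i=0\}$. For a subspace $\Lambda$ of $\mathbb F_3^h$, the tuples with $\operatorname{Rel}(u)\supseteq\Lambda$ form a subgroup of $G^h$. The indicator of a subgroup is an average of characters, so

$$\Bigl|\sum_{\operatorname{Rel}(u)\supseteq\Lambda}g_u\Bigr|\le(6h)^hM .$$

There are at most $3^{h^2}$ subspaces. The Möbius function of their lattice is $(-1)^r3^{r(r-1)/2}$ on an interval of length $r$ [15]. Möbius inversion therefore gives

$$\Bigl|\sum_{\operatorname{Rel}(u)=\Lambda}g_u\Bigr|\le3^{2h^2}(6h)^hM .$$

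We claim that $y_{\{u_1,\dots,u_h\}}\in[0,1]$ depends only on $\operatorname{Rel}(u)$. The relations determine which entries coincide and which form triples. Moreover, for uniform $\xi\in G$, the vector $(\xi\cdot u_i)_i$ is uniform on $\operatorname{Rel}(u)^\perp$. By (5), this determines $\Pr[\{u_1,\dots,u_h\}\subseteq R]$, and the claim follows.

Summing over $\Lambda$, we obtain

$$h!\,\Bigl|\sum_Ug_Uy_U\Bigr|\le3^{3h^2}(6h)^hM.$$

The lemma follows from $h^h\le3^hh!$ and $18^h\le3^{3h^2}$. □

## Appendix E. Proof of Lemma 5

Fix $w\in[0,1]^G$ and define

$$P(\xi_1,\xi_2,\xi_3)=\sum_{S,T}\langle q_S,q_T\rangle\,w^{S\cup T}\,\xi_1^{|S\setminus T|}\xi_2^{|T\setminus S|}\xi_3^{|S\cap T|}.$$

The three exponents determine $|S|$, $|T|$ and $|S\cup T|$. Thus $g_h(w)$ is a sum of some of the coefficients of $P$ of total degree $h$.

For $\gamma\in[0,1]^3$, construct random sets $R_1,R_2\subseteq W$ independently at each point $u$. Put $u$ into $R_1$ only, into $R_2$ only, or into both, with probabilities $w(u)\gamma_1/3$, $w(u)\gamma_2/3$ and $w(u)\gamma_3/3$, respectively. Otherwise put it into neither. Then

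$$\tilde P(\gamma):=P\Bigl(\frac{\gamma_1+\gamma_3}3,\frac{\gamma_2+\gamma_3}3,\frac{\gamma_3}3\Bigr)=\mathbb E\sum_\ell q_\ell(\mathbf 1_{R_1})\,q_\ell(\mathbf 1_{R_2}).$$

By the Cauchy–Schwarz inequality and the height bound, $|\tilde P|\le M$ on $[0,1]^3$. Its degree is at most $2D$. By Lemma 1, each of its at most $3^h$ coefficients of total degree $h$ has absolute value at most $M(2D+1)^{2h+3}$.

We recover $P$ by substituting $\gamma_1=3(\xi_1-\xi_3)$, $\gamma_2=3(\xi_2-\xi_3)$ and $\gamma_3=3\xi_3$. This preserves total degrees, and multiplies the sum of the absolute values of the coefficients of degree $h$ by at most $6^h$. Hence $|g_h(w)|\le18^hM(2D+1)^{2h+3}$. □
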